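# The Optimal Error of Multiresolution Matrix Factorization on Large Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Jacobi Multiresolution Matrix Factorization (MMF) of order $k$ spends one $k$-point rotation on each wavelet. We determine how accurate such a factorization can be for translation invariant matrices on large $D$ dimensional grids. For any real, even, exponentially decaying kernel whose support spans $\mathbb R^D$, with a core of at most half the coordinates, the least root mean square error per row is $k^{-2k/(D+1)}$, up to a factor $e^{O(k)}$. With complex rotations our upper and lower bounds differ only by a power of $k$. The lower bound is an entropic form of the Stein–Tomas restriction theorem, and the upper bound is an explicit orthonormal wave packet transform. We also find the exact leading constant in the number of complex Givens rotations that diagonalize these matrices to accuracy $\epsilon$, as $\epsilon\to0$ on sufficiently large grids.

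## 1. Introduction

Products of sparse rotations have become a common substitute for dense eigenbases in matrix compression, kernel methods and graph signal processing. The Multiresolution Matrix Factorization of Kondor, Teneva & Garg (2014) approximates a symmetric $n\times n$ matrix by

$$A\approx U_1^\top\cdots U_L^\top H\,U_L\cdots U_1, \tag{1}$$

where $H$ is diagonal outside a core block. In a Jacobi MMF of order $k$, each $U_\ell$ mixes $k$ coordinates, one of which is then retired as a wavelet. The rotations are found heuristically. When the error is large, it is therefore unclear whether to blame the search or the model.

In this paper we find the limit of the model for convolution matrices on grids. This class contains the first example of Kondor et al., the diffusion kernel of a cycle, as well as grid Laplacians and Gaussian kernels of fixed bandwidth.

Two rough arguments suggest different answers. A budget of one rotation per wavelet amounts to $k$ layers of $k$-point rotations, enough to spread a typical wavelet over $k^k$ sites. Resolving eigenvalues to accuracy $\epsilon$ takes a wavelet of length $1/\epsilon$, which suggests an error of $k^{-k}$. A windowed Fourier basis needs that length along all $D$ axes, which suggests $k^{-k/D}$.

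For $D\ge2$ both guesses are wrong. The right shape is a tube of length $1/\epsilon$ and width $1/\sqrt\epsilon$, pointing in a direction that depends on its frequency. For the kernels described in the abstract, on grids large enough in terms of $k$ and $\epsilon$, we prove the following.

1. Every Jacobi MMF of order $k$ with a core of size at most $n/2$ has error at least $c\,k^{-2k/(D+1)}$.
2. An explicit real Jacobi MMF with a core of size $k$ has error at most $k^C(k/2)^{-2k/(D+1)}$. With complex rotations, $k/2$ improves to $k$.
3. If the elimination rule is dropped, then $\big(\tfrac{D+1}{4}+o(1)\big)\,n\log_2(1/\epsilon)$ complex Givens rotations are necessary and sufficient for error $\epsilon\to0$.

After fixing the model (Section 3), we describe the construction (Section 4), derive the matching lower bound (Section 5), and specialize to Laplacians (Section 6). Proofs are collected in Section 8.

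### 1.1. Related work

MMF generalizes Treelets (Lee et al., 2008). The theorem of Kondor et al. (2014) concerns wavelet coefficients and takes a small residual as a hypothesis. Later work improved the search for rotations (Kondor et al., 2015; Ithapu et al., 2017; Hy & Kondor, 2021). Without elimination, (1) becomes the approximate graph Fourier transform of Le Magoarou et al. (2016) and Rusu & Rosasco (2020). We know of no matching error bounds for lattices in either model. Strong guarantees exist for sparse Cholesky factors (Schäfer et al., 2017), but these do not give an orthogonal factorization of the form (1).

The closest lower bounds are those of Frerix & Bruna (2019), for generic orthogonal matrices, and Ailon (2013), for the exact Fourier matrix. We use Ailon's entropy potential. The added difficulty is that an MMF need not approximate any prescribed basis, so we must control all approximate eigenbases. For this we combine Fourier restriction (Tomas, 1975; Strichartz, 1977), damping by a power of the curvature (Sogge & Stein, 1985), and Hirschman's (1957) method of differentiating a norm inequality.

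Our tubes have the shape of Knapp's example in restriction theory, and similar parabolic scalings underlie curvelets (Candès & Donoho, 2004). What is needed here is an orthonormal system of them, computed in place with almost no wasted rotations. We borrow three devices: splitting a Fourier transform by fractional delays (Edelman et al., 1999), shearing by such delays (Unser et al., 1995), and patching local unitaries by a three factor product (Haah et al., 2018).

## 2. Notation

We write $[n]=\{1,\dots,n\}$, $e(t)=e^{2\pi it}$, $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, and

$$\alpha=\frac{2}{D+1}.$$

The Fourier transform of $f:\mathbb Z^D\to\mathbb C$ is $\hat f(\xi)=\sum_xf(x)e(-x\cdot\xi)$. For an $n\times n$ matrix, $\|X\|_{\rm rms}=\|X\|_{\rm Frob}/\sqrt n$. The entropy of a unit vector is $\operatorname{Ent}(\psi)=-\sum_x|\psi(x)|^2\log|\psi(x)|^2$.

A real **$k$-point rotation** acts as an element of $\mathrm{SO}(k)$ on $k$ coordinates and fixes the others. A complex one acts as an element of $\mathrm U(k)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $D$ and the kernel. They may change from line to line.

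## 3. Multiresolution on lattices

**Definition 1.** A **Jacobi MMF of order $k$ with core size $d\ge k$** consists of $L=n-d$ rotations and sets $[n]=S_0\supset\dots\supset S_L$. Each $U_\ell$ is a $k$-point rotation on indices in $S_{\ell-1}$, and $S_\ell$ is obtained by removing one of these $k$ indices. Let $U=U_L\cdots U_1$. The **wavelets** are the vectors $U^*e_i$ with $i\notin S_L$. The **error** is the rms norm of the part of $UAU^*$ outside the diagonal and the $S_L\times S_L$ block. Its minimum over real or complex rotations is denoted $\mathcal E^{\mathbb R}_{k,d}(A)$ or $\mathcal E^{\mathbb C}_{k,d}(A)$.

The real factorizations are those searched by the GreedyJacobi algorithm of Kondor et al., and the error is their residual norm divided by $\sqrt n$.

**Definition 2.** A kernel $K:\mathbb Z^D\to\mathbb R$ is **admissible** if it is even, decays exponentially, and has a support that spans $\mathbb R^D$. Its **symbol** is the real analytic function $a=\hat K$. We write $\mathcal A$ for convolution with $K$ on $\ell^2(\mathbb Z^D)$. We write $A_N$ for the matrix $(K(x-y))_{x,y\in[N]^D}$, of size $n=N^D$.

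The spanning condition says that the problem really is $D$ dimensional. Boundary conditions do not matter, because the error is 1-Lipschitz in the rms norm. Our theorems thus extend to symmetric matrices within $O(N^{-1/2})$ of $A_N$, including its periodic version and the Laplacian of the grid graph.

We will use a standard consequence of the Weierstrass preparation theorem. If $F\not\equiv0$ is real analytic on $\mathbb T^D$, then for some $C_F,\gamma>0$,

$$\operatorname{meas}\{|F|\le t\}\le C_F\,t^\gamma\qquad(t>0). \tag{2}$$

In particular, $\log|F|$ is integrable.

## 4. Computing near optimal MMFs

We first work with complex rotations and ignore elimination. Fix an even $q\ge2$ and an integer $b\ge1$, and put

$$m=q^b,\qquad \delta=m^{-2},\qquad M=m^4.$$

Let $h$ be the least power of $q$ with $h\ge b+C_0$, where $C_0\ge8$ is a large absolute constant. Put $\kappa=\log_qh$, so that $1\le\kappa=O(1+\log_qb)$. The target accuracy is $\delta$, and $\kappa$ will measure overhead.

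**Definition 3.** A unitary on $n'$ coordinates has **cost** $\tau$ if it is a product of at most $\tau n'/q$ complex $q$-point rotations and any number of permutations and diagonal unitaries. It is **approximable at cost** $\tau$ if it is within $O(\delta)$ of such a product in the rms norm.

Costs and errors add under products. For a direct sum, the cost is the average of the costs weighted by size, and the error is at most the largest error. All our approximations compose a bounded number of direct sums, so their errors remain $O(\delta)$.

By the Cooley–Tukey factorization, the Fourier transform of length $q^j$ has cost $j$. For $j\ge1$, lengths $2q^j$ and $4q^j$ have cost $j+2$, since $q/2$ disjoint butterflies fit in one rotation.

### 4.1. Delays and splits

On $\mathbb Z_\ell$, let $\chi_\theta(x)=\ell^{-1/2}e(x\theta)$ for $\theta\in\Gamma_\ell=\{0,1/\ell,\dots,(\ell-1)/\ell\}$. The **multiplier** with symbol $u$ sends $\chi_\theta$ to $u(\theta)\chi_\theta$. The **delay** by $s\in\mathbb R$ is the multiplier $e(s\theta)$, with $\theta\in[0,1)$. In this subsection, $\ell$ is a power of $q$ not exceeding $M^2$.

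Let $t$ be a power of $q$ dividing $\ell$. Write $x=ty+r$ and $\theta=(j+\theta')/t$, with integers $0\le r,j<t$ and $\theta'\in\Gamma_{\ell/t}$. Then

$$e(x\theta)=e(y\theta')\,e(r\theta'/t)\,e(rj/t).$$

Delay the $r$'th subsequence by $-r/t$, and then apply a Fourier transform in $r$. This maps

$$\chi_\theta\mapsto\chi_{\theta'}\otimes e_j. \tag{3}$$

We call (3) a **$t$-split**. It sorts the frequencies into $t$ **channels** of equal size, with no leakage between them.

A fractional delay has a discontinuous symbol, so it is not a local operation. We first treat a smoothed version. Fix a smooth $\beta$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, with $|\beta^{(j)}|\le(Cj^2)^j$ for $j\ge1$. The normalized primitive of the usual bump $\exp(-1/(1-t^2))$ has this property. Let $\sigma$ be the smooth 1-periodic function with

$$\sigma(\theta)=\theta+1-\beta(4h\theta)\qquad(|\theta|\le1/2).$$

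Then $\sigma(\theta)=\theta$ on $[\frac1{4h},1-\frac1{4h}]$.

**Proposition 1.** *For $|s|\le1$, the multiplier $e(s\sigma(\theta))$ is approximable at cost $O(\kappa)$.*

The remaining discrepancy affects only an $O(1/h)$ fraction of the frequencies. On these we can afford a full Fourier transform.

**Proposition 2.** *Every delay is approximable at cost $O(\kappa)$. Consequently, a $t$-split is approximable at cost $\log_qt+O(\kappa)$.*

### 4.2. Sheared splits

Let $A^\circ$ be periodic convolution with $K$ on $\mathbb Z_{M^2}\times\mathbb Z_M^{D-1}$, which has $n_0=M^{D+1}$ sites. Its eigenvectors are the characters $\chi_\xi$, with eigenvalues $a(\xi)$.

Splitting every axis by $m^2$ would determine $a(\xi)$ to accuracy $O(\delta)$, at a cost of about $2Db$. Algorithm 1 stops halfway. At that point $a$ is affine on each channel, up to $O(\delta)$. A shear makes this affine function depend on a single frequency, and only that frequency is refined further.

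Admissibility gives $\partial_1a\not\equiv0$. Let $\gamma$ be its exponent in (2), fix an integer $\nu\ge1/\gamma$, and set $Q=h^{\nu+1}$. To **resolve** a channel means to apply a full Fourier transform to it and leave it alone thereafter.

---

**Algorithm 1** ShearedSplit

If $m<Q$, resolve the whole array and stop. Otherwise:

1. Apply an $m$-split along every axis, so that $\xi=(j+\theta)/m$ in channel $j\in\{0,\dots,m-1\}^D$. Put $g=\nabla a(j/m)$. If $|g_1|<h^{-\nu}$, resolve the channel.
2. In the other channels, apply a $Q$-split along axes $2,\dots,D$, and call the new frequencies $\eta_2,\dots,\eta_D$. Let $s_i$ be $g_i/(Qg_1)$, rounded towards zero to a multiple of $1/m$. Put $\rho=\sum_{i\ge2}|s_i|$.
3. In the hyperplane at position $y$ on the first axis, apply the delay by $ys_i$ along axis $i$. Do this for every $y$ and every $i\ge2$.
4. Apply an $m$-split along the first axis. Resolve each new channel whose interval $[j'/m,(j'+1)/m)$ is not contained in $[\rho,1-\rho)$.

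---

**Proposition 3.** *There are a product $U$ of at most $\big((D+1)b+O(\kappa)\big)n_0/q$ complex $q$-point rotations and a real diagonal matrix $\Lambda$ such that $\|UA^\circ U^*-\Lambda\|_{\rm rms}=O(\delta)$.*

To obtain a Jacobi MMF, we cut the grid into boxes and process them in turn, retiring the coordinates of one box while rotating the next. To obtain real rotations, we treat two boxes as the real and imaginary parts of one.

## 5. Theoretical analysis

The lower bound compares the entropy that rotations can create with the entropy that approximate eigenvectors must have. The first half is Ailon's argument, with $k$ in place of 2.

**Proposition 4.** *If $U$ is a product of $L$ complex $k$-point rotations, then $\sum_i\operatorname{Ent}(U^*e_i)\le Lk\log k$.*

The Fourier transform of an approximate eigenvector concentrates near a level set of $a$. These sets may have singular points and points of zero curvature. However, periodicity and the spanning condition force nonzero curvature almost everywhere, and this is enough for a weighted Stein–Tomas inequality.

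**Proposition 5.** *Let $K$ be admissible and $p=2(D+1)/(D+3)$. There is a bounded $w\ge0$ on $\mathbb T^D$, with $\log w$ integrable, such that*

$$\int_{\mathbb T^D}g(a(\xi))\,w(\xi)\,|\hat f(\xi)|^2\,d\xi\le\|g\|_{L^1(\mathbb R)}\|f\|_p^2 \tag{4}$$

*for every continuous integrable $g\ge0$ and every finitely supported $f$.*

Interpolating with Plancherel's identity turns (4) into an uncertainty principle.

**Proposition 6.** *For every finitely supported unit vector $\psi$, every $\lambda\in\mathbb R$ and every $r>0$,*

$$\alpha\operatorname{Ent}(\psi)+\log(\sqrt{2\pi}\,r)+\frac{\|(\mathcal A-\lambda)\psi\|^2}{2r^2}\ \ge\ \int|\hat\psi|^2\log w. \tag{5}$$

A single vector can concentrate where $w$ is small, but half of an orthonormal basis cannot.

**Proposition 7.** *Let $K$ be admissible, let $U$ be a product of $L$ complex $k$-point rotations, and put $\psi_i=U^*e_i$. For any set $J$ of at least $n/2$ indices and any real numbers $\lambda_i$,*

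$$\Big(\frac1n\sum_{i\in J}\|(A_N-\lambda_i)\psi_i\|^2\Big)^{1/2}\ge c\,k^{-\alpha kL/|J|}-CN^{-1/2}.$$

Together with the construction, this gives our main result.

**Theorem 1.** *For every admissible kernel there are $c,C>0$ such that, whenever $k\ge2$, $N\ge Ck^{6k}$ and $k\le d\le n/2$,*

$$c\,k^{-2k/(D+1)}\ \le\ \mathcal E^{\mathbb C}_{k,d}(A_N)\ \le\ k^C\,k^{-2k/(D+1)},$$

$$c\,k^{-2k/(D+1)}\ \le\ \mathcal E^{\mathbb R}_{k,d}(A_N)\ \le\ k^C\,(k/2)^{-2k/(D+1)}.$$

Thus enlarging the core from $k$ coordinates to half of the matrix does not change the exponent.

We may also fix the order and vary the number of rotations. Let $L_k^{\mathbb R}(\epsilon)$ and $L_k^{\mathbb C}(\epsilon)$ be the least numbers of real and complex $k$-point rotations that bring $A_N$ within $\epsilon$ of a diagonal matrix in the rms norm.

**Theorem 2.** *For every admissible kernel there is $C$ with the following property. Let $k\ge2$, $0<\epsilon\le1/3$ and $N\ge Ck^{12}\epsilon^{-6}$. Put*

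$$T=\frac{D+1}{2}\log\frac1\epsilon,\qquad E=\log k+\log\log\frac1\epsilon.$$

*Then*

$$L_k^{\mathbb R}(\epsilon)\ge L_k^{\mathbb C}(\epsilon)\ge\frac{n\,(T-C)}{k\log k}.$$

*Conversely,*

$$L_k^{\mathbb C}(\epsilon)\le\frac{n\,(T+CE)}{k\log k}\quad\text{if }2\mid k,\qquad\quad L_k^{\mathbb R}(\epsilon)\le\frac{n\,(T+CE)}{k\log(k/2)}\quad\text{if }4\mid k.$$

## 6. Examples

For the cycle, the constant in the lower bound can be made explicit.

**Proposition 8.** *Let $A$ be the Laplacian of the cycle on $N$ vertices. For fixed $k$ and $d=o(N)$,*

$$\liminf_{N\to\infty}\ \mathcal E^{\mathbb C}_{k,d}(A)\ge\sqrt{\frac{\pi}{2e}}\;k^{-k}.$$

Here $\|A\|_{\rm rms}=\sqrt6$. On long cycles, every second order Jacobi MMF with a core of size $o(N)$ therefore has relative Frobenius error above 7.7%. This includes Treelets.

The timing of elimination also matters. The parallel MMFs of Kondor et al. (2014, Section 4.2) retire one coordinate from every block of the first level. They consequently have at least $\lfloor n/k\rfloor$ wavelets with at most $k$ nonzero entries.

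**Proposition 9.** *Let $a(\xi)=\sum_i(2-2\cos2\pi\xi_i)$ and $n\ge k$. Any MMF of $A_N$ with at least $\lfloor n/k\rfloor$ wavelets of support size at most $k$ has error at least $ck^{-5/2}-CN^{-1/2}$.*

On large grids, the error of that parallel schedule can thus decrease only polynomially in $k$, whereas the optimal Jacobi error decreases faster than exponentially.

## 7. Conclusions

Kondor et al. asked which natural matrices have MMF structure, and how that structure relates to harmonic analysis. For admissible convolution matrices on large grids, the attainable accuracy is governed by the Stein–Tomas exponent, and sheared wave packets attain it.

Three limitations remain. Our bounds for real rotations differ by $2^{2k/(D+1)}$ times a power of $k$, because the construction simulates complex arithmetic. The construction needs very large grids, so it marks the limit of the model and is not a practical algorithm. Finally, the lower bounds apply to greedy and learned factorizations, but we do not know whether those methods come close to them.

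## References

Ailon, N. A lower bound for Fourier transform computation in a linear model over 2x2 unitary gates using matrix entropy. arXiv:1305.4745, 2013.

Candès, E. J. and Donoho, D. L. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57, 2004.

Chern, S. S. and Lashof, R. K. On the total curvature of immersed manifolds. *Amer. J. Math.*, 79, 1957.

Edelman, A., McCorquodale, P., and Toledo, S. The future fast Fourier transform? *SIAM J. Sci. Comput.*, 20, 1999.

Frerix, T. and Bruna, J. Approximating orthogonal matrices with effective Givens factorization. In *ICML*, 2019.

Haah, J., Hastings, M. B., Kothari, R., and Low, G. H. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. In *FOCS*, 2018.

Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 81, 1959.

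Hirschman, I. I. A note on entropy. *Amer. J. Math.*, 79, 1957.

Hy, T. S. and Kondor, R. Learning multiresolution matrix factorization and its wavelet networks on graphs. arXiv:2111.01940, 2021.

Ithapu, V. K., Kondor, R., Johnson, S. C., and Singh, V. The incremental multiresolution matrix factorization algorithm. In *CVPR*, 2017.

Kondor, R., Teneva, N., and Garg, V. Multiresolution matrix factorization. In *ICML*, 2014.

Kondor, R., Teneva, N., and Mudrakarta, P. K. Parallel MMF: a multiresolution approach to matrix computation. arXiv:1507.04396, 2015.

Lee, A. B., Nadler, B., and Wasserman, L. Treelets: an adaptive multi-scale basis for sparse unordered data. *Ann. Appl. Stat.*, 2, 2008.

Le Magoarou, L., Gribonval, R., and Tremblay, N. Approximate fast graph Fourier transforms via multi-layer sparse approximations. arXiv:1612.04542, 2016.

Rusu, C. and Rosasco, L. Constructing fast approximate eigenspaces with application to the fast graph Fourier transforms. arXiv:2002.09723, 2020.

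Schäfer, F., Sullivan, T. J., and Owhadi, H. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205, 2017.

Sogge, C. D. and Stein, E. M. Averages of functions over hypersurfaces in $\mathbb R^n$. *Invent. Math.*, 82, 1985.

Stein, E. M. and Weiss, G. Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.*, 87, 1958.

Strichartz, R. S. Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Math. J.*, 44, 1977.

Tomas, P. A. A restriction theorem for the Fourier transform. *Bull. Amer. Math. Soc.*, 81, 1975.

Unser, M., Thévenaz, P., and Yaroslavsky, L. Convolution-based interpolation for fast, high-quality rotation of images. *IEEE Trans. Image Process.*, 4, 1995.

## 8. Supplement: proofs

**Proof of Proposition 1.** Put $u=e(s\sigma)$, $R=h^6$ and $B=h^7$. If $\ell\le B$, two Fourier transforms implement the multiplier at cost $14\kappa$. Assume $\ell>B$, so that $2B$ divides $\ell$.

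*Truncation.* Let $j=4h$. For $1\le i\le j$ we have $|\sigma^{(i)}|\le(Chj^2)^i$. Faà di Bruno's formula is a sum over at most $j^j$ set partitions, so

$$|u^{(j)}|\le(Chj^3)^j\le h^{5j}$$

when $C_0$ is large. Writing $u(\theta)=\sum_tu_te(t\theta)$, we obtain $|u_t|\le(h^5/|t|)^{4h}$. Hence

$$\sum_{|t|>R}|u_t|\le h^{6-4h}\le h^{-2h}\le\delta.$$

For any permutation matrix $\Pi$, the matrix $u[\Pi]=\sum_tu_t\Pi^t$ is unitary by the spectral theorem. Truncating the sum to $|t|\le R$ changes it by at most $\delta$ in operator norm.

*Cutting the cycle.* For $x\in\mathbb Z_\ell$, let $|x|$ be its cyclic distance from 0. Given $X\subseteq\{B,2B,\dots,\ell/2-B\}$, define

$$(\Pi_Xf)(x)=\begin{cases}f(-x+1)&\text{if }|x|\in X,\\ f(x+1)&\text{otherwise.}\end{cases}$$

The required multiplier is $u[\Pi_\emptyset]$. The cycles of $\Pi_X$ correspond to consecutive elements $v<v'$ of $X\cup\{0,\ell/2\}$. Such a cycle consists of $v+1,\dots,v'$ and $-v'+1,\dots,-v$, so it has length $2(v'-v)$.

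Let $X_1$ and $X_2$ be the odd and the even multiples of $B$ in the allowed range. For $X=X_1$, $X_2$ and $X_1\cup X_2$, all cycles have length $2B$ or $4B$. On each cycle $u[\Pi_X]$ is a multiplier. Therefore

$$Y=u[\Pi_{X_1}]\;u[\Pi_{X_1\cup X_2}]^*\;u[\Pi_{X_2}]$$

has cost $O(\kappa)$.

*Comparison.* Truncating all three factors changes a product of this form by at most $(1+\delta)^3-1\le7\delta$. Each $\Pi_X^{\pm1}$ sends $e_x$ to some $e_y$ with $\big||y|-|x|\big|\le1$, and $y$ depends only on the elements of $X$ within distance 1 of $|x|$. So the truncated product applied to $e_x$ depends only on the cut points within $3R+1$ of $|x|$.

Since $B>6R+2$, there is at most one such point. We may thus replace one of $X_1,X_2$ by $\emptyset$ without changing this vector. After that replacement, two adjacent factors of the untruncated product cancel, leaving $u[\Pi_\emptyset]$. It follows that $\|(Y-u[\Pi_\emptyset])e_x\|\le14\delta$ for every $x$. ∎

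**Proof of Proposition 2.** Integer delays are permutations, so assume $|s|\le1$. As before, we may assume $\ell>h^7$.

The ratio $e(s\theta)/e(s\sigma(\theta))$ equals 1 on $[\frac1{4h},1-\frac1{4h}]$. Conjugation by the diagonal matrix $e(x/2h)$ translates a symbol by $1/(2h)\in\Gamma_\ell$. By Proposition 1, it therefore suffices to treat a unimodular symbol $v$ that equals 1 outside $(\frac1{4h},\frac3{4h})$.

Let $Z$ be the $h$-split with each delay $e(-r\theta'/h)$ replaced by $e(-r\sigma(\theta')/h)$. It is approximable at cost $O(\kappa)$. For $\theta=(j+\theta')/h$, it sends $\chi_\theta$ to $\chi_{\theta'}\otimes z_\theta$ for some unit vector $z_\theta\in\mathbb C^h$. If $\theta'\in[1/4,3/4]$, then $z_\theta=e_j$.

Let $V$ apply the multiplier $v(\theta'/h)$ to channel 0 and fix the other channels. There are two cases.

- If $\theta'\notin[1/4,3/4]$, then $V$ fixes $Z\chi_\theta$, and $v(\theta)=1$.
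- If $\theta'\in[1/4,3/4]$, then $V$ multiplies $Z\chi_\theta$ by $v(\theta'/h)$ when $j=0$ and by 1 otherwise. This factor equals $v(\theta)$.

So $Z^*VZ$ is exactly the multiplier $v$. Channel 0 holds a $1/h$ fraction of the coordinates and has length at most $q^{8b}$. Hence $V$ has cost $16b/h\le16$.

The claim about splits follows from their definition. ∎

**Proof of Proposition 3.** Resolving a channel has cost $O(b)$ on that channel. If $m<Q$, then $b=O(\kappa)$, and the algorithm diagonalizes $A^\circ$ exactly at cost $O(\kappa)$. Assume $m\ge Q$, and let $U_0$ be the exact unitary described by Algorithm 1.

*Cost.* If a channel is resolved in Step 1, then $|\partial_1a|\le Ch^{-\nu}$ throughout its frequency cube. By (2), such channels hold an $O(1/h)$ fraction of the coordinates.

In the other channels, $|s_i|\le Ch^\nu/Q=C/h$. The fraction resolved in Step 4 is therefore at most $2\rho+2/m=O(1/h)$. All resolving together costs $O(b/h)=O(1)$.

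By Proposition 2, the splits of Step 1 are approximable at cost $Db+O(\kappa)$, Steps 2 and 3 at cost $O(\kappa)$, and the split of Step 4 at cost $b+O(\kappa)$. So some $U$ of cost $(D+1)b+O(\kappa)$ satisfies $\|U-U_0\|_{\rm rms}=O(\delta)$.

*Accuracy.* Follow an eigenvector $\chi_\xi$. Unless it has been resolved, after Step 2 it is a character in a single channel, with frequencies $(\theta_1,\eta_2,\dots,\eta_D)$. Taylor's theorem and the choice of $s_i$ give

$$a(\xi)=a_0+\frac{g_1}{m}\,\zeta+O(m^{-2}),\qquad \zeta=\theta_1+\sum_{i\ge2}s_i\eta_i, \tag{6}$$

where $a_0$ depends only on the channel.

Step 3 turns the factor $e(y\theta_1)$ into $e(y\zeta)$. The first axis has length $m^7$, and the others have length $m^3/Q$. Each $s_i\eta_i$ is thus a multiple of $m^{-4}$, so $\zeta\bmod1\in\Gamma_{m^7}$. The vector is again a character, and Step 4 sends it into a single channel.

We have $-\rho\le\zeta<1+\rho$. If the final channel is not resolved, then $\zeta\bmod1\in[\rho,1-\rho)$, which forces $\zeta\in[0,1)$. The channel then determines $\zeta$ within $1/m$. By (6), it determines $a(\xi)$ within $O(\delta)$. In a resolved channel, the eigenvector becomes a coordinate vector.

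Consequently $U_0A^\circ U_0^*$ is block diagonal, and each block is within $O(\delta)$ of a real scalar matrix in operator norm. Since $\|A^\circ\|\le\sup|a|$, replacing $U_0$ by $U$ adds $O(\delta)$ in the rms norm.

*Removing the free factors.* Conjugating a $q$-point rotation by a permutation or a diagonal unitary gives another $q$-point rotation. In either case of the algorithm, we can therefore move all permutations and diagonal unitaries to the left end of $U$. Deleting them there only permutes the entries of $\Lambda$. ∎

**Proof of Proposition 4.** The entropy of $U^*e_i$ is that of row $i$ of $U$. A rotation changes $k$ rows. Let $p_1,\dots,p_k$ be the distributions given by their squared moduli. The mean $\bar p$ is unchanged by the rotation. Writing $\mathsf H$ for Shannon entropy, both before and after the rotation we have

$$k\,\mathsf H(\bar p)-k\log k\le\sum_i\mathsf H(p_i)\le k\,\mathsf H(\bar p).$$

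The left inequality follows from $\bar p\ge p_i/k$, and the right one from concavity. The total entropy starts at 0 and grows by at most $k\log k$ per rotation. ∎

**Proof of Proposition 5.** Define the real analytic function

$$G=\det\begin{pmatrix}\nabla^2a&\nabla a\\ \nabla a^\top&0\end{pmatrix}.$$

Where $\nabla a\ne0$, the Gaussian curvature of a level set has absolute value $|G|/|\nabla a|^{D+1}$.

*Step 1: $G\not\equiv0$.* For $D=1$ we have $G=-(a')^2$, and $a$ is not constant. For $D\ge2$ we use the following classical fact (Chern & Lashof, 1957; Hartman & Nirenberg, 1959). A smooth hypersurface in $\mathbb R^D$ whose second fundamental form has constant rank $j$ is foliated by open pieces of affine subspaces of dimension $D-1-j$.

Suppose $G\equiv0$. Among the points with $\nabla a\ne0$, let $\Omega$ be the set where the second fundamental form of the level set has the largest rank. This set is open and nonempty, and the rank is at most $D-2$. So through each $\xi\in\Omega$ passes a segment on which $a$ is constant.

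By analyticity, $a$ is constant on the whole line through this segment, and hence on its closure in $\mathbb T^D$. That closure is a translate of a subtorus of positive dimension. It contains a circle $\xi+\mathbb Rz$ with $z\in\mathbb Z^D\setminus\{0\}$, so $z\cdot\nabla a(\xi)=0$.

There are countably many $z$. One of the analytic functions $z\cdot\nabla a$ therefore vanishes on a set of positive measure, and so vanishes identically. This gives $(z\cdot x)K(x)=0$ for all $x$, contradicting admissibility.

*Step 2: local coordinates.* Fix $0<\rho\le1/2$ and a point $\xi^0$ with $|G(\xi^0)|\ge\rho$. We write $P$ for bounds of the form $\rho^{-C}$, uniform in $\xi^0$.

Since $G$ is a quadratic form in $\nabla a$ with bounded coefficients, we may permute the axes so that $|\partial_1a(\xi^0)|\ge1/P$. Write $\xi=(\xi_1,\eta)$ and $r=\rho^{C_1}$. For large $C_1$, the equation $a(\xi)=\lambda$ has a smooth solution $\xi_1=\varphi_\lambda(\eta)$ through $\xi^0$ on the region

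$$|\lambda-a(\xi^0)|<2r,\qquad|\eta-\eta^0|<2r,$$

and $|\partial_1a|\ge1/P$ there. By implicit differentiation, the derivatives of $\varphi$ in $(\lambda,\eta)$ of orders 1 to $D+3$ are at most $P$, with an exponent independent of $C_1$.

Suppose $D\ge2$. Implicit differentiation also gives

$$|\det\nabla^2\varphi_\lambda|=|G|/|\partial_1a|^{D+1}.$$

At the center of the region, the least singular value of $\nabla^2\varphi_\lambda$ is therefore at least $1/P$. Fix $C_1$ so large that the Hessian varies over the region by at most half of that value. Then, within the region,

$$|\nabla\varphi_\lambda(\eta+u)-\nabla\varphi_\lambda(\eta)|\ge|u|/P. \tag{7}$$

*Step 3: local restriction.* We follow the usual proof of the Strichartz estimate, keeping track of $\rho$. Let $0\le\omega\le1$ be a rescaled smooth bump, equal to 1 for $|\eta-\eta^0|\le r$ and supported in $|\eta-\eta^0|<2r$. For $t\in\mathbb Z$ and $x\in\mathbb Z^{D-1}$, put

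$$F_t(x)=\int\omega(\eta)\,e\big(t\varphi_\lambda(\eta)+x\cdot\eta\big)\,d\eta.$$

Squaring gives

$$|F_t(x)|^2\le\int_{|u|\le4r}\left|\int\omega(\eta+u)\,\omega(\eta)\,e\big(t(\varphi_\lambda(\eta+u)-\varphi_\lambda(\eta))\big)\,d\eta\right|du.$$

By (7), the function $(\varphi_\lambda(\eta+u)-\varphi_\lambda(\eta))/|u|$ has gradient of size at least $1/P$. Its derivatives up to order $D+1$ are at most $P$. Integrating by parts $D$ times bounds the inner integral by $P(1+|t||u|)^{-D}$. Integrating over $u\in\mathbb R^{D-1}$ with $|u|\le 4r$ then yields

$$|F_t(x)|\le P(1+|t|)^{-(D-1)/2}.$$

This bounds convolution with $F_t$ from $\ell^1$ to $\ell^\infty$. Its norm on $\ell^2$ is at most 1. By the Riesz–Thorin theorem, its norm from $\ell^p$ to $\ell^{p'}$ is at most $P(1+|t|)^{-\mu}$, where $\mu=(D-1)/(D+1)$. Writing $f_t=f(t,\cdot)$, we get

$$\begin{aligned}\int\omega(\eta)\,|\hat f(\varphi_\lambda(\eta),\eta)|^2\,d\eta&=\sum_{s,t}\langle F_{t-s}*f_s,f_t\rangle\\&\le P\sum_{s,t}\frac{\|f_s\|_p\|f_t\|_p}{(1+|t-s|)^{\mu}}\ \le\ P\|f\|_p^2.\end{aligned} \tag{8}$$

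The last step is the Hardy–Littlewood–Sobolev inequality on $\mathbb Z$, which applies because $0<\mu<1$ and $2/p+\mu=2$. For $D=1$ there is no $\eta$, and the conclusion of (8) is just $|\hat f|^2\le\|f\|_1^2$.

*Step 4: summation.* Multiply (8) by $g(\lambda)$ and integrate in $\lambda$. The Jacobian $1/|\partial_1a|$ is at most $P$. So the integral of $g(a)|\hat f|^2$ over the ball of radius $cr$ about $\xi^0$ is at most $P\|g\|_1\|f\|_p^2$. At most $P$ such balls are needed to cover $\{|G|\ge\rho\}$. Hence, for some $C_2$,

$$\int_{|G|\ge\rho}g(a)\,|\hat f|^2\le\rho^{-C_2}\|g\|_1\|f\|_p^2.$$

Take $w=c|G|^{C_2+1}$ and sum over the dyadic ranges of $|G|$. For small $c$ this gives (4). Step 1 and (2) show that $\log w$ is integrable. ∎

**Proof of Proposition 6.** Let $g$ be the Gaussian density with mean $\lambda$ and variance $r^2$, and put $W=g(a)\,w$. The Fourier transform is a contraction from $\ell^2$ to $L^2(d\xi)$. By (4), it is also a contraction from $\ell^p$ to $L^2(W\,d\xi)$.

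Interpolation with change of measure (Stein & Weiss, 1958) makes it a contraction from $\ell^{p_t}$ to $L^2(W^t\,d\xi)$ for $0<t<1$, where

$$\frac1{p_t}=\frac{1-t}2+\frac tp=\frac12+\frac{\alpha t}2.$$

Jensen's inequality for the probability measure $|\hat\psi|^2d\xi$ gives

$$t\int|\hat\psi|^2\log W\le\log\int W^t|\hat\psi|^2\le2\log\|\psi\|_{p_t}.$$

The function $u\mapsto\log\|\psi\|_{1/u}$ vanishes at $u=1/2$ and has derivative $\operatorname{Ent}(\psi)$ there. Dividing by $t$ and letting $t\to0$, we obtain

$$\int|\hat\psi|^2\log W\le\alpha\operatorname{Ent}(\psi).$$

Now substitute $\log W=\log w-\log(\sqrt{2\pi}\,r)-(a-\lambda)^2/(2r^2)$ and apply Plancherel's identity. ∎

**Proof of Proposition 7.** Extend the $\psi_i$ by zero to $\mathbb Z^D$. They form an orthonormal basis on $[N]^D$, so $\sum_i|\hat\psi_i(\xi)|^2=n$ for every $\xi$. Thus

$$\Phi=\frac1{|J|}\sum_{i\in J}|\hat\psi_i|^2\le\frac n{|J|}\le2.$$

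Let $r^2$ be the mean of $\|(\mathcal A-\lambda_i)\psi_i\|^2$ over $J$. It is positive, since the level sets of $a$ have measure zero. Averaging (5) over $J$ and applying Proposition 4 gives

$$\frac{\alpha Lk\log k}{|J|}+\log(\sqrt{2\pi e}\,r)\ge\int\Phi\log w\ge-2\int|\log w|. \tag{9}$$

So $r\ge ck^{-\alpha kL/|J|}$. To return from $\mathcal A$ to $A_N$, note that

$$\sum_i\|\mathcal A\psi_i-A_N\psi_i\|^2=\sum_{x\in[N]^D,\ y\notin[N]^D}K(x-y)^2\le\frac nN\sum_z|z|_1K(z)^2\le\frac{Cn}N. \tag{10}$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 1.**

*Lower bounds.* Let $J$ be the set of wavelet indices, so that $|J|=L\ge n/2$, and let $\lambda_i=(UA_NU^*)_{ii}$. Then $\|(A_N-\lambda_i)\psi_i\|$ is the norm of the off-diagonal part of column $i$ of $UA_NU^*$. For $i\in J$, all of these entries count towards the error. By Proposition 7, the error is at least $ck^{-\alpha k}-CN^{-1/2}$. The hypothesis on $N$ absorbs the second term.

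*Tiling.* Consider any $q,b$ as in Section 4, with $N\ge M^3$. Pack $[N]^D$ with a regular array of boxes of shape $M^2\times M\times\dots\times M$. There are at least $M\ge16$ boxes. Discard three or four so that an even number remain, and call the uncovered coordinates spare. There are at least $3n_0$ spare coordinates, and they form an $O(1/M)$ fraction of the total.

Let $\tilde A$ equal $A^\circ$ on each box and 0 on the spare coordinates. We can write $A_N=\sum_zK(z)T_z$ and $\tilde A=\sum_zK(z)\tilde T_z$. Here $T_z$ is the truncated shift by $z$, and $\tilde T_z$ shifts cyclically within each box. These two matrices differ in an $O((1+|z|_1)/M)$ fraction of their rows, and each row has norm at most 1. Hence

$$\|A_N-\tilde A\|_{\rm rms}\le C\sum_z|K(z)|\sqrt{\frac{1+|z|_1}{M}}=O(\delta). \tag{11}$$

Applying Proposition 3 in every box therefore brings $A_N$ within $O(\delta)$ of a diagonal matrix.

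*Real rotations.* Identify $\mathbb R^{n_0}\oplus\mathbb R^{n_0}$, the space of a pair of boxes, with $\mathbb C^{n_0}$. The real matrices $A^\circ$ and $\Lambda$ act on it as $A^\circ\oplus A^\circ$ and $\Lambda\oplus\Lambda$. An element of $\mathrm U(q)$ acts as an element of $\mathrm{SO}(2q)$, and rms norms are preserved. So the complex $q$-point rotations for one box become the same number of real $2q$-point rotations for two boxes.

*Parameters.* For bounded $k$, the upper bounds hold with large $C$, because the error never exceeds $\sup|a|$. Let $k$ be large. For $b\le q$ we have $\kappa=O(1)$, so Proposition 3 uses at most $((D+1)b+C_3)\,n_0/q$ rotations, for some constant $C_3$.

- In the complex case, let $q$ be the largest even integer below $k$, and let $b=\lfloor(q-C_3)/(D+1)\rfloor$. Call each box a group.
- In the real case, let $q=2\lfloor(k-1)/4\rfloor$ and $b=\lfloor(2q-C_3)/(D+1)\rfloor$. Call each pair of boxes a group.

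In both cases $1\le b\le q$, $M^3=q^{12b}\le k^{6k}$ and $2b\ge\alpha k-C$. Moreover $q\ge k-2$ in the complex case and $q\ge(k-4)/2$ in the real case. Thus $\delta=q^{-2b}$ is at most $k^Ck^{-\alpha k}$ or $k^C(k/2)^{-\alpha k}$, respectively.

Each group needs no more rotations than it has coordinates, and each rotation involves at most $k-1$ coordinates. Add identity rotations until every group has exactly as many rotations as coordinates.

*Elimination.* Reserve $k\le n_0$ spare coordinates, and process the groups in order. To each rotation of the first group, attach a different unreserved spare coordinate. There are at least $2n_0$ of these, which is enough. To each rotation of a later group, attach a different coordinate of the preceding group.

The rotation acts as the identity on its attached coordinate, which is then retired. Pad its index set to size $k$ with reserved coordinates, also acted on trivially. No retired coordinate is used again. After the last group, retire the remaining unreserved coordinates using identity rotations. This is a Jacobi MMF with core size $k$ and error $O(\delta)$.

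For $d>k$, stop after $n-d$ levels. The omitted rotations act inside $S_{n-d}$. They preserve the entries between two retired indices, and the Frobenius norm of the block between retired and active indices. Everything counted in the error at level $n-d$ is thus also counted at the end, so stopping does not increase the error. ∎

**Proof of Theorem 2.** Proposition 7 with $J=[n]$, together with the hypothesis on $N$, gives $k^{-\alpha kL/n}\le C\epsilon$. Taking logarithms proves the lower bound.

For the upper bounds, take $q=k$ in the complex case and $q=k/2$ in the real case. Use the tiling and the pairing of boxes from the previous proof. The error is at most $C_4q^{-2b}$, for some $C_4\ge1$. In either case, the number of rotations is at most

$$\frac nk\Big((D+1)b+O(1+\log_qb)\Big).$$

Let $b$ be the least positive integer with $C_4q^{-2b}\le\epsilon$. Then $q^{2b}\le C_4q^2/\epsilon$, so $M^3\le Ck^{12}\epsilon^{-6}\le N$, as the tiling requires. Also

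$$(D+1)\,b\log q\le T+O(\log q),\qquad b=O(\log(1/\epsilon)).$$

The number of rotations is therefore at most $n(T+CE)/(k\log q)$. ∎

**Proof of Proposition 8.** The cycle Laplacian is within $O(N^{-1/2})$ of $A_N$ for the symbol $a(\xi)=2-2\cos2\pi\xi$. Here $\alpha=p=1$. Since $a$ takes each value in $(0,4)$ twice, (4) holds with

$$w=|a'|/2=2\pi|\sin2\pi\xi|,\qquad\int\log w=\log\pi.$$

In (9), take $J$ to be the wavelet indices. The function $\Phi$ has integral 1 and is at most $n/|J|\to1$. It therefore converges to 1 in $L^1$ while staying bounded, and $\int\Phi\log w\to\log\pi$. As $L=|J|$, we obtain

$$r\ge(1-o(1))\,\frac{\pi}{\sqrt{2\pi e}}\,k^{-k}.$$

By (10), the error is at least $\sqrt{|J|/n}\;r-o(1)$. ∎

**Proof of Proposition 9.** Integrating first in $\xi_1$ gives $\operatorname{meas}\{|a-\lambda|\le t\}\le C\sqrt t$, uniformly in $\lambda$. A unit vector $\psi$ with at most $k$ nonzero entries satisfies $|\hat\psi|^2\le k$. For $t=(2Ck)^{-2}$, at least half of the mass of $|\hat\psi|^2$ therefore lies where $|a-\lambda|>t$. Hence

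$$\|(\mathcal A-\lambda)\psi\|^2\ge t^2/2=ck^{-4}.$$

Summing over the $\lfloor n/k\rfloor\ge n/(2k)$ such wavelets and applying (10) proves the claim. ∎
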